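# Optimal Polling and the Connectivity Threshold in Peer-to-peer Aided Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In peer-to-peer aided federated learning, $n$ agents average their models with their neighbors, and every $H$ iterations a server polls $K$ of them and broadcasts their mean. Costantini, Neglia and Spyropoulos introduced this algorithm as FedDec, and conjectured that beyond some connectivity the server stops helping and may hurt. Deciding this requires knowing how well the server can do with the best choice of agents. In this work, we determine that optimum on every graph for smooth and strongly convex costs. We construct a polling order from the mixing matrix alone under which, with reliable links, data heterogeneity costs $O(1/T^2)$ after $T$ iterations. Independent polling costs $\Omega(1/T)$. For fixed lazy mixing matrices and large $T$, we prove a lower bound against all polling rules, including rules that know the costs. It matches in every parameter up to a factor $\log H$. Furthermore, the bounds give the conjectured threshold explicitly. With exact gradients, one well-chosen agent per round suffices on tori of dimension at most three, while on expanders every rule with $K\ll\sqrt n$ is worse than having no server.

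## 1 Introduction

In federated learning (FL), agents take local gradient steps and a server periodically averages the models of a few of them [2]. In decentralized learning there is no server, and agents average with their neighbors in a graph [3]. FedDec [1] does both. Its server has two opposite effects: the broadcast removes the disagreement between agents, but it also replaces the network average by the average of a small sample.

The authors of [1] ended by asking when the first effect outweighs the second. They suggested that there is a connectivity threshold past which the server no longer helps, and conjectured that it may hurt on dense networks. An analysis of independent uniform polling cannot settle this. It leaves open whether the harm comes from partial participation or from a poor choice of participants. Gossip makes nearby models similar, so a server that knows the graph can choose agents whose errors cancel over time.

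We solve this selection problem. For a mixing matrix $W$, let $J=\frac1n\mathbf 1\mathbf 1^T$ and $S=\sum_{h=1}^H(W^h-J)$. We show that, under the best polling rule, the error due to heterogeneity is of order

$$\frac{\kappa\zeta^2}{\mu T^2}\Big(\|S\|^2+\frac n{K^2}\max_i\|Se_i\|^2\Big),$$

up to a factor $\log H$. Here $\mu$ is the strong convexity constant, $\kappa$ is the condition number, and $\zeta^2$ measures heterogeneity at the optimum. The first term is the usual drift of the agents. The second is the price of partial participation. It depends on how widely the update of a single agent spreads during one round, and it can improve greatly even when the spectral gap is negligible.

Gossip with periodic exact averaging was studied in [4]. The closest analysis is that of Rodio et al. [5], who compare broadcasting to all agents with replying only to the polled ones. They draw a fresh uniform sample in every round, and their bound for broadcasting has heterogeneity in its leading term. Without gossip, reshuffled and cyclic participation were analyzed in [6, 7]. Orders computed from observed gradients were analyzed in [8, 9, 10], and lower bounds for permutation-based SGD were given in [11]. The choice of vertices for averaging a smooth graph signal is studied in [12, 13, 14]. To our knowledge, none of these works determines the best participation rule on a given network. Methods with control variates or gradient tracking [15, 16] counter heterogeneity by keeping additional state, and are outside the scope of our lower bound.

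Our contributions are the following:

- We give a polling order that uses no data and changes nothing at the agents. Its guarantee holds at every iteration, allows link failures, and does not need the bounded gradients assumed in [1] (Theorem 1).
- On every network with a fixed lazy mixing matrix, we construct one problem on which no polling rule does better, up to $\log H$. When partial participation dominates the error, the bound also holds for every average of the late iterates (Theorem 2).
- We obtain the threshold at which the server helps or hurts (Corollary 10). On tori, the critical dimension is four.
- We show that the order matters. On the planar torus with $K=O(1)$ and $H\le n$, random reshuffling has error $\Omega(nH^2/T^2)$, while our order attains the optimal $\Theta(nH/T^2)$.

Several tools are borrowed. We reorder by signs as in [17], balance pairs as in [9, 18], and use the signs of [19, 20]. Comparing the iterates with a trajectory driven by the gradients at the optimum follows [21]. Turning oscillation into bias with a piecewise quadratic cost is an idea from [22].

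## 2 System Model and the Balanced Polling Algorithm

There are $n\ge2$ agents with costs $F_i:\mathbb R^d\to\mathbb R$. They minimize $f=\frac1n\sum_iF_i$, which has minimizer $z^*$ and minimum $f^*$. All agents start from $z^0$, and at iteration $t=0,1,\dots$ they compute

$$\hat z_i^{t+1}=\sum_jW^t_{ij}\Big(z_j^t-\eta_t\big(\nabla F_j(z_j^t)+\xi_j^t\big)\Big),\qquad \eta_t=\frac2{\mu(t+\gamma)}.\tag{1}$$

Here $\xi_j^t$ is gradient noise, $\gamma=\max\{8\kappa,H+1\}$ and $\kappa=L/\mu$. This is the stepsize of [1], with time counted from zero.

Round $r$ consists of the iterations $rH,\dots,rH+H-1$. Inside a round, $z_i^{t+1}=\hat z_i^{t+1}$. At its end the server polls $K\le n$ agents $j_1,\dots,j_K$, with repetitions allowed, and sets

$$z_i^{(r+1)H}=\sum_jw_j^r\,\hat z_j^{(r+1)H}\quad\text{for all }i,\qquad w^r=\frac1K\sum_{k=1}^Ke_{j_k}.$$

A *polling rule* chooses $w^r$. It may use randomness, the costs $F_i$, and the whole history up to time $rH$. With exact gradients and reliable links, such a rule can predict every model before polling.

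**Assumption 1.** Each $F_i$ is $L$-smooth and $\mu$-strongly convex, $\frac1n\sum_i\|\nabla F_i(z^*)\|^2\le\zeta^2$, and $\|z^0-z^*\|\le R$. Given the past and all mixing matrices, the vectors $\xi_1^t,\dots,\xi_n^t$ are independent and centered, with second moments at most $\sigma^2$.

**Assumption 2.** The $W^t$ are iid symmetric doubly stochastic matrices with nonnegative entries and mean $W$. The sequence $W^t,W^{t+1},\dots$ is independent of the past at time $t$, which includes the server's random seed.

We measure the error of the models that the agents hold. For $T$ a multiple of $H$, let

$$\mathcal E_T=\frac1{nT}\sum_{t=T}^{2T-1}\sum_{i=1}^n\mathbb E\big[f(z_i^t)-f^*\big].$$

The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Matrix norms are spectral unless marked $F$. Define

$$\lambda=\|W-J\|,\quad \rho=\sum_{h=1}^H\lambda^h,\quad S_k=\sum_{h=1}^k(W^h-J),\quad S=S_H,$$

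$$A=\max_i\|Se_i\|,\qquad \Delta^2=\rho^2+\frac{nA^2}{K^2}.$$

Note that $A\le\rho\le H$. Gradient noise and link failures enter through

$$V=\frac1n+\frac1{nKH}\sum_{h=1}^H\mathbb E\|W^{(1)}\cdots W^{(h)}\|_F^2,\qquad \chi=\max_{k\le H}\big\|\mathbb E[Q_k^TQ_k]\big\|.$$

Here the $W^{(h)}$ are independent mixing matrices and $Q_k=\sum_{h=1}^k(W^{(1)}\cdots W^{(h)}-W^h)$. The superscripts $h,k,\ell$ on $W$ denote powers. With reliable links, $\chi=0$.

**Algorithm 1: Balanced polling**

1. Start from the list $(j_1,\dots,j_{2n})=(1,\dots,n,1,\dots,n)$, rotated uniformly at random.
2. Repeat $\lceil\log_2n\rceil$ times:
   - For $k\in[n]$, form $\mathbf v_k=5^{-1/2}\big(S(e_{j_{2k-1}}-e_{j_{2k}})/A,\ e_k\big)\in\mathbb R^{2n}$, with $0/0=0$.
   - Draw signs $\varepsilon_1,\dots,\varepsilon_n$ for these vectors as in Fact 2 (Appendix A).
   - Move $(j_{2k-1},j_{2k})$ to positions $(k,n+k)$ if $\varepsilon_k=1$, and to $(n+k,k)$ otherwise.
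   - Rotate the new list by an independent uniform amount.
3. Extend the list periodically. In round $r$, poll $j_{rK+1},\dots,j_{rK+K}$.

The list is computed once, before training. Given $S$, this takes $O(n^2\log n)$ arithmetic operations with the sampler of [20].

For the lower bound we also assume the following.

**Assumption 3.** The mixing matrix is fixed, $W\succeq\frac13I$, $H\ge2$, and $\zeta>0$.

This places no restriction on the graph, since $W_{ii}\ge2/3$ suffices. It excludes, for example, a matrix with a uniform row, for which one agent always reports the exact network average. Under Assumption 3 we have $\rho=\|S\|\ge1/3$. We also define

$$b_i(\ell)=\|(W^\ell-J)e_i\|,\qquad B=\max_i\ \max_{\ell\in\{1,2,4,\dots\},\ \ell\le H}\ \ell\,b_i(\ell).$$

Lemma 6 below gives $B^2\le A^2\le CB^2\log H$.

## 3 Convergence Analysis

Our main result consists of the next two theorems.

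**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $v=\sigma^2V+\zeta^2\chi/(KH)$. FedDec with balanced polling satisfies the following.*

*(a) For every $t$, $\ \frac1n\sum_i\mathbb E\|z_i^t-z^*\|^2\le C\delta_t$, where*

$$\delta_t=\frac{v}{\mu^2(t+\gamma)}+\frac{\kappa(\zeta^2\Delta^2+KHv)}{\mu^2(t+\gamma)^2}+R^2\Big(\frac\gamma{t+\gamma}\Big)^{5/2}.$$

*(b) For $T\ge8(\kappa n)^{3/2}H$,*

$$\mathcal E_T\le C\left[\frac v{\mu T}+\frac{\kappa\zeta^2}{\mu T^2}\Big(\rho^2+\frac{nA^2}{K^2}\Big)+\mu R^2\Big(\frac\gamma T\Big)^{5/2}\right].$$

**Theorem 2.** *Let Assumption 3 hold, and let $T_0=C_0\kappa n^3H^2(1+n^2\sigma^2/\zeta^2)$, where $C_0$ is a large absolute constant. There is a problem in dimension $n+4$ satisfying Assumption 1 on which every polling rule has the following properties.*

*(a) For $T\ge T_0$,*

$$\mathcal E_T\ge c\left[\frac{\sigma^2V}{\mu T}+\frac{\kappa\zeta^2}{\mu T^2}\Big(\rho^2+\frac{nB^2}{K^2}\Big)\right].$$

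*(b) Suppose that $\kappa\ge2$, $\sqrt nB/K\ge400\rho$ and $T\ge3T_0$. In every run, every convex combination $z$ of the models $\{z_i^t:i\in[n],\ T\le t<2T\}$ satisfies*

$$f(z)-f^*\ge c\,\frac{\kappa\zeta^2nB^2}{\mu K^2T^2}.$$

Under Assumption 3 and for large $T$, the bounds agree in their dependence on $n,K,H,W,L,\mu,\sigma,\zeta$ and $T$, except for the ratio $A^2/B^2\le C\log H$. In the worst case, therefore, knowing the data gives the server almost nothing beyond knowing the graph. Theorem 2(b) shows that the price of partial participation cannot be avoided by averaging the late iterates or by choosing one of them.

We first state the lemmas for the upper bound and then those for the lower bound. Their proofs are in Appendix B.

### 3.1 Upper bound

**Lemma 3.** *Under balanced polling, $\mathbb Ew^r=\mathbf 1/n$, and any $2n$ consecutive vectors $w^r$ sum to $2\cdot\mathbf 1$. Moreover, for all $r\le r'$ and $g\in\mathbb R^n$,*

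$$\mathbb E\Big(\sum_{q=r}^{r'}\langle w^q,Sg\rangle\Big)^2\le\frac{CA^2}{K^2}\|g\|^2,\qquad \mathbb E\,w^r(w^r)^T\preceq\frac Jn+\frac C{nK}I.\tag{2}$$

The first bound says that sampling errors do not accumulate across rounds. The second says that each round is, up to a constant, as good as $K$ independent samples.

Translate so that $z^*=0$. Let $G$ be the matrix with rows $g_j=\nabla F_j(0)$, so that $JG=0$. Put $D_j(z)=F_j(z)-F_j(0)-\langle g_j,z\rangle$. Then $\frac1n\sum_jD_j=f-f^*$.

Let $\xi^t$ have rows $\xi_j^t$. In round $r$, run the recursion $Y^{t+1}=W^t(Y^t-\eta_t(G+\xi^t))$ from $Y^{rH}=0$, and call its value after $H$ steps $\hat Y^r$. Define

$$M^r=-\sum_{k=1}^H\eta_{(r+1)H-k}W^kG,\qquad s^r=-\sum_{q\ge r}(M^q)^Tw^q,\qquad \nu^r=(\hat Y^r-M^r)^Tw^r.$$

The offset $s^r$ is determined at time zero, because the list is. For $t$ in round $r$, set

$$\tilde z_j^t=s^r+Y_j^t,\qquad u_j^t=z_j^t-\tilde z_j^t,\qquad p^t=W^tW^{t+1}\cdots W^{(r+1)H-1}w^r.$$

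Thus $p_j^t$ is the weight of the update of agent $j$ at time $t$ in the next broadcast. At $t=rH$ all the $u_j^t$ share a value $\bar u^r$. Write $\Lambda=\zeta^2\Delta^2+KHv$.

**Lemma 4.** *The series $s^r$ converges, and $\nu^r$ is centered given the past at time $rH$. For $t$ in round $r$,*

$$\mathbb E\|s^r\|^2\le C\eta_t^2\zeta^2\Delta^2,\qquad \mathbb E\|\nu^r\|^2\le C\eta_t^2Hv,\qquad \mathbb E\sum_j\big(p_j^t+\tfrac1n\big)\|\tilde z_j^t\|^2\le C\eta_t^2\Lambda.$$

Lemma 4 keeps the reference trajectory $\tilde z$ near the optimum. The next lemma shows that the iterates follow it. Let $P_t=\sum_jp_j^tD_j(z_j^t)$, $a_0=1$ and $a_{t+1}=a_t/(1-\frac54\mu\eta_t)$. Since $\gamma\ge8$, we have $a_t\asymp((t+\gamma)/\gamma)^{5/2}$.

**Lemma 5.** *With sums over the iterations of round $r$,*

$$a_{(r+1)H}\mathbb E\|\bar u^{r+1}\|^2+c\sum_ta_t\eta_t\mathbb EP_t\le a_{rH}\mathbb E\|\bar u^r\|^2+C\sum_ta_t(\eta_t^2v+L\eta_t^3\Lambda).\tag{3}$$

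*For $t$ in that round, $\frac1n\sum_j\mathbb E\|u_j^t\|^2\le\mathbb E\|\bar u^r\|^2+C\kappa\eta_t^2\Lambda$.*

**Proof of Theorem 1.** (a) Lemma 4 gives $\mathbb E\|\bar u^0\|^2\le2R^2+C\eta_0^2\zeta^2\Delta^2$. Sum (3) over the rounds, using

$$\sum_{t'<t}a_{t'}\eta_{t'}^2\le\frac{Ca_t}{\mu^2(t+\gamma)},\qquad \sum_{t'<t}a_{t'}\eta_{t'}^3\le\frac{Ca_t}{\mu^3(t+\gamma)^2}.$$

This gives $\mathbb E\|\bar u^r\|^2\le C\delta_{rH}$. Since $z=u+\tilde z$, the last claims of Lemmas 4 and 5 prove (a).

(b) Summing (3) over $[T,3T)$ gives

$$\frac1T\sum_{t=T}^{3T-1}\mathbb EP_t\le C\mu\delta_T.\tag{4}$$

Cover $[T,2T)$ by consecutive blocks of $2n$ rounds, all contained in $[T,3T)$. Fix a block, and let $\bar u$ be the value of $\bar u^r$ at its start.

Let $\bar p^t$ be the expectation of $p^t$ given the past at time $t$. For $t=rH+h$ it equals $W^{H-h}w^r$. By Lemma 3, the $\bar p^t$ average to $\mathbf 1/n$ over the block. Writing $\operatorname{avg}_t$ for this average, Fact 1 gives

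$$f(\bar u)-f^*=\operatorname{avg}_t\sum_j\bar p_j^tD_j(\bar u)\le\operatorname{avg}_t\sum_j\bar p_j^t\big(2D_j(z_j^t)+L\|z_j^t-\bar u\|^2\big),$$

$$f(z_i^t)-f^*\le2\big(f(\bar u)-f^*\big)+L\|z_i^t-\bar u\|^2.$$

The difference $z_j^t-\bar u$ is the sum of three parts (see (12) in Appendix B):

- the vector $\tilde z_j^t$;
- the martingale increments $\nu^q$ from the earlier rounds of the block;
- at most $2nH$ terms, each equal to $-\eta_{t'}$ times a convex combination of the $\nabla D_k(z_k^{t'})$.

By (a), $\mathbb E\max_k\|\nabla D_k(z_k^{t'})\|^2\le CnL^2\delta_T$. Lemma 4 and the assumption on $T$ now give

$$L\,\mathbb E\sum_j\big(\bar p_j^t+\tfrac1n\big)\|z_j^t-\bar u\|^2\le CL\eta_T^2\big(\Lambda+nHv+n^3H^2L^2\delta_T\big)\le C\mu\delta_T.$$

Also $\mathbb E\sum_j\bar p_j^tD_j(z_j^t)=\mathbb EP_t$. Summing over the blocks and using (4) yields $\mathcal E_T\le C\mu\delta_T$. Since $T\ge\kappa KH$, this is (b). ∎

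### 3.2 Lower bound

The lower bound uses the nonnegativity of gossip weights. We choose the gradients so that, in one coordinate, polling near a certain agent moves the broadcast far in one direction, while no poll can move it far in the other. These agents must be polled regularly, and each visit takes many rounds to undo.

**Lemma 6.** *Under Assumption 3:*

*(i) $B\le A$ and $A^2\asymp\max_i\sum_\ell\ell^2b_i(\ell)^2$, where $\ell$ ranges over the powers of two in $[1,H]$.*

*(ii) Let $(i,\ell)$ attain $B$. Put $\psi=nW^\ell e_i$, $m=\|\psi\|^2/n$ and $\omega=\|S^{-1}(\psi-\mathbf 1)\|/\sqrt n$, with the inverse taken on $\mathbf 1^\perp$. Then $0<\omega\le4\sqrt n$ and $m/\omega\ge\sqrt nB/4$. If $\sqrt nB/K>16\rho$, then $m\ge16K$.*

We now define the hard problem. Let $g=S^{-1}(\psi-\mathbf 1)/\omega$. Let $g'\perp\mathbf 1$ satisfy $Wg'=\lambda g'$ and $\|g'\|^2=n$. In this subsection $G$ is the $n\times(n+2)$ matrix

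$$G=[\,g\quad g'\quad I-J\,],$$

with rows $G_j$. It satisfies $JG=0$ and $\|G\|_F^2\le3n$. For $z=(x,y,x')\in\mathbb R^{n+2}\times\mathbb R\times\mathbb R$, let

$$F_j(z)=\frac\mu2\|z\|^2+\frac{L-\mu}2\operatorname{dist}\big((x,y),\mathcal C\big)^2+\frac\zeta{\sqrt3}\langle G_j,x\rangle,\qquad \mathcal C=\{(x,y):\|x\|\le y/\sqrt\kappa\}.$$

The noise consists of independent fair signs times $\sigma$, in the coordinate $x'$ only. Start at $z^0=z^*=0$. Half the squared distance to a closed convex set is convex and $1$-smooth, so Assumption 1 holds.

For $y\ge0$, the middle term equals $\frac\beta2(\|x\|-y/\sqrt\kappa)_+^2$, where $\beta=L\frac{\kappa-1}{\kappa+1}$. Hence, for $y\ge0$,

$$f(z)\ge\frac L{12}\|x\|^2,\qquad \|\nabla_xf\|\le L\|x\|,\qquad \partial_yf\le\min\Big\{\mu y,\ 2\mu y-\frac\beta{\sqrt\kappa}\|x\|\Big\}.\tag{5}$$

For the first inequality, use $\mu\ge L/2$ if $\kappa\le2$. Otherwise use $\beta\ge L/3$ and $\|x\|\le(\|x\|-y/\sqrt\kappa)_++y/\sqrt\kappa$. The last inequality shows that $y$ stays nonnegative at every agent.

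Fix $T=NH\ge T_0$. For $t$ in round $r$, define the normalized iterate $X_j^t=\sqrt3\,x_j^t/(\zeta\eta_{rH})$, and let $X^r$ be its common value at $t=rH$.

**Lemma 7.** *Let $\mathrm{err}_r=C_1\frac\kappa N(\|X^r\|+H\sqrt n)$, for a suitable absolute constant $C_1$. For $N\le r<2N$ and $0\le h<H$,*

$$\|X_j^{rH+h}-X^r+(S_hG)_j\|\le\mathrm{err}_r,\qquad \|X^{r+1}-X^r+(SG)^Tw^r\|\le\mathrm{err}_r.\tag{6}$$

*Moreover, $\mathrm{err}_r\le(\|X^r\|+\rho)/10$, and*

$$\mathcal E_T\ge\frac{c\kappa\zeta^2}{\mu T^2}\Big(\rho^2+\frac1N\sum_{r=N}^{2N-1}\mathbb E\|X^r\|^2\Big).\tag{7}$$

Lemma 7 reduces the problem to the walk $X^r$, whose steps the server chooses. Define

$$\bar X=\frac1N\sum_{r=N}^{2N-1}\|X^r\|,\qquad \Omega=200n\bar X+\sum_{r=N}^{2N-1}\mathrm{err}_r.$$

Call a run *regular* if $\Omega\le N/(100n^{3/2})$.

**Lemma 8.** *The following hold for every sequence of polls.*

*(i) In an irregular run, $\bar X\ge5H\sqrt n$ and $\bar X\ge cT/(\kappa n^{5/2}H)$.*

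*(ii) In a regular run, $\big|\sum_{q\in\mathcal I}(w_j^q-\frac1n)\big|\le\frac N{10n}$ for every agent $j$ and every interval $\mathcal I\subseteq[N,2N)$.*

*(iii) If $\sqrt nB/K>16\rho$, then $\bar X\ge\sqrt nB/(64K)$.*

Parts (i) and (ii) say that a successful rule must poll all agents about equally often. Part (iii) gives the cost of doing so.

**Proof of Theorem 2.** (a) The heterogeneity term follows from (7) and Lemma 8(iii) if $\sqrt nB/K>16\rho$, and from (7) alone otherwise. It remains to prove $\mathcal E_T\ge c\sigma^2V/(\mu T)$.

Suppose that the run is irregular with probability at least $1/2$. Then (7) and Lemma 8(i) give $\mathcal E_T\ge c\zeta^2/(\mu\kappa n^5H^2)$. This suffices, because $T\ge T_0$ and $V\le2$.

Otherwise, Lemma 8(ii) gives $\mathbb E\sum_{q=N}^{r-1}w_j^q\ge N/(5n)$ for all $j$ and $3N/2\le r<2N$. For $t$ in such a round $r$, the network average $\bar x'^{\,t}$ of the last coordinate is a sum of martingale increments. These include

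$$\langle W^kw^q,\xi^{(q+1)H-k}\rangle,\qquad N\le q<r,\quad 1\le k\le H,$$

with deterministic coefficients of magnitude at least $c\eta_T$. Here we use that $w^q$ is fixed before the noise of round $q$ is drawn, and that $\prod_{t=T}^{2T}(1-\mu\eta_t)\ge c$.

Since $W^kw$ is a probability vector, $\|W^kw\|^2\ge1/n$. Nonnegativity also gives

$$\|W^kw\|^2\ge\sum_jw_j^2\|W^ke_j\|^2\ge\frac1K\sum_jw_j\|W^ke_j\|^2.\tag{8}$$

Therefore $\mathbb E(\bar x'^{\,t})^2\ge c\eta_T^2\sigma^2NHV$. The claim follows from $f(z)\ge\frac\mu2(x')^2$ and Jensen's inequality.

(b) By Lemma 7, $\|X_j^{rH+h}\|\ge0.9\|X^r\|-\|(S_hG)_j\|-\rho/10$. Average this with the weights $p^{rH+h}=W^{H-h}w^r$.

In a regular run, Lemma 8(ii) shows that every entry of $\frac1N\sum_rp^{rH+h}$ is at most $1.1/n$. Also $\frac1n\sum_j\|(S_hG)_j\|\le\sqrt3\rho$. Hence, by Lemma 8(iii),

$$\frac1T\sum_{t=T}^{2T-1}\sum_jp_j^t\|X_j^t\|\ge0.9\bar X-3\rho\ge c\frac{\sqrt nB}K.$$

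In an irregular run, the same final bound follows from Lemma 8(i) and $\|(S_hG)_j\|\le H\sqrt{3n}$.

By (5), a local step sends $y_j^t$ to at least $(1-2\mu\eta_t)y_j^t+\frac13\eta_t\sqrt{L\mu}\,\|x_j^t\|$. Unrolling over $[T,2T)$, the broadcast at time $2T$ satisfies

$$y^{2T}\ge c\sqrt{L\mu}\sum_{t=T}^{2T-1}\eta_t\sum_jp_j^t\|x_j^t\|\ge c\,\frac{\sqrt\kappa\,\zeta\sqrt nB}{\mu KT}.$$

Apply this with $H\lfloor N/2\rfloor$ in place of $T$. Each later iteration multiplies $\min_jy_j^t$ by at least $1-\mu\eta_t$. The same bound, with a smaller $c$, thus holds for all agents throughout $[T,2T)$. It passes to convex combinations, and $f(z)\ge\frac\mu2y^2$ completes the proof. ∎

## 4 The Connectivity Threshold

In this section we compare the best server with no server, and then with the usual polling rules. We work under Assumption 3 with $\lambda<1$. Let $\alpha=\lambda/(1-\lambda)$, which has the same order as the constant $\alpha$ of [1].

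Let $\mathcal E_T^\star$ be the infimum over polling rules of the worst-case error under Assumption 1. Let $\mathcal E_T^\circ$ be the worst-case error of (1) with no server. The following rate is known in substance [3]. We prove it for our error measure.

**Lemma 9.** *For all sufficiently large $T$, $\ \mathcal E_T^\circ\asymp\dfrac{\sigma^2}{n\mu T}+\dfrac{\kappa\zeta^2\alpha^2}{\mu T^2}$.*

Since $\rho=\alpha(1-\lambda^H)$, dividing the bounds of Theorems 1(b) and 2(a) by this rate gives the threshold.

**Corollary 10.** *Let $K_*=\sqrt nA/\alpha$, and let $T$ be sufficiently large. If $\sigma=0$, then*

$$c\left[(1-\lambda^H)^2+\frac{K_*^2}{K^2\log H}\right]\le\frac{\mathcal E_T^\star}{\mathcal E_T^\circ}\le C\left[(1-\lambda^H)^2+\frac{K_*^2}{K^2}\right].$$

*The logarithm can be omitted when $A\asymp B$. If $\sigma>0$, then*

$$\frac{\mathcal E_T^\star}{\mathcal E_T^\circ}\asymp1+\frac1{KH}\sum_{h=1}^H\operatorname{tr}W^{2h}.$$

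With exact gradients there are therefore three regimes, up to the logarithm:

- If $\alpha\gg\max\{H,\sqrt nA/K\}$, a server with balanced polling helps by a large factor.
- If $\sqrt nA/K\lesssim\alpha\lesssim H$, the best server changes the error only by a constant factor.
- If $\alpha\ll\sqrt nA/K$, every polling rule hurts by a large factor.

With noisy gradients and $T\to\infty$, no rule gains more than a constant. The loss is then governed by the quantities $n/\operatorname{tr}W^{2h}$, which are close in spirit to the effective number of neighbors of [23].

The standard rules do not reach the optimum. By *reshuffling* we mean reading a sequence of independent uniform permutations, $K$ agents at a time.

**Lemma 11.** *Consider the problem of Theorem 2, with $T$ sufficiently large. Independent uniform polling has $\mathcal E_T\ge c\zeta^2\rho^2/(\mu KHT)$. For $K\le n/2$, reshuffling has $\mathcal E_T\ge c\kappa\zeta^2n\rho^2/(\mu K^2T^2)$.*

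Balanced polling thus replaces the $n\rho^2$ of reshuffling by $nA^2$. Table 1 evaluates both quantities.

For the torus of dimension $D$ and side $n^{1/D}\ge3$, give weight $1/(6D)$ to each edge. The eigenvalue at frequency $u$, taken with coordinates in $(-n^{1/D}/2,n^{1/D}/2]$, satisfies $-\log\lambda_u\asymp\|u\|^2/n^{2/D}$. Summing over the nonzero frequencies gives $b_i(\ell)^2\asymp\ell^{-D/2}$ for $\ell\le n^{2/D}$, and Lemma 6(i) then gives $A$. For expanders, including the lazy complete graph, $\lambda$ is bounded away from one, so $\frac15\le B\le A\le\rho=O(1)$.

**Table 1.** Orders of magnitude, with $2\le H\le n^{2/D}$ on tori. Constants depend on $D$ or on the expansion. We have $A\asymp B$ in every row except $D=4$, where $B\asymp1$.

| Network | $\alpha$ | Reshuffling, $n\rho^2$ | Balanced, $nA^2$ | $K_*$ |
|---|---|---|---|---|
| Ring | $n^2$ | $nH^2$ | $nH^{3/2}$ | $(H/\alpha)^{3/4}$ |
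| Torus, $D=2$ | $n$ | $nH^2$ | $nH$ | $(H/\alpha)^{1/2}$ |
| Torus, $D=3$ | $n^{2/3}$ | $nH^2$ | $nH^{1/2}$ | $(H/\alpha)^{1/4}$ |
| Torus, $D=4$ | $n^{1/2}$ | $nH^2$ | $n\log H$ | $(\log H)^{1/2}$ |
| Torus, $D\ge5$ | $n^{2/D}$ | $nH^2$ | $n$ | $n^{1/2-2/D}$ |
| Expander | $1$ | $n$ | $n$ | $n^{1/2}$ |

With exact gradients and $D\le3$, we have $K_*=O(1)$. A server that polls a single agent per round then gains a factor of order $(\alpha/H)^{2-D/2}$. Above dimension four, the server needs polynomially many agents per round just to avoid doing harm.

## 5 Conclusion

We have determined, up to one logarithm, the best error that any choice of participants can give FedDec on a given network. It is attained by an order that depends only on the mixing matrix. The result confirms the threshold conjectured in [1]: on well-connected networks a server that polls few agents hurts, however it selects them. On low-dimensional tori with exact gradients, the harm comes from the polling order and can be removed.

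The lower bound concerns the update and stepsize of FedDec, fixed lazy mixing, and horizons beyond a polynomial $T_0$ that we have not optimized. Removing the logarithm and matching the link-failure term $\chi$ remain open.

## Appendix A: Useful Properties

**Fact 1.** If $D$ is convex and $L$-smooth with minimum value $0$, then

$$\|\nabla D(b)\|^2\le2LD(b),\qquad D(a)\le2D(b)+L\|a-b\|^2.$$

The first inequality is standard. The second follows from it, smoothness and Young's inequality.

**Fact 2** (Kulkarni, Reis and Rothvoss [19]). For any vectors $\mathbf v_1,\dots,\mathbf v_n$ of Euclidean norm at most one, there are random signs $\varepsilon_k$ such that

$$\mathbb E\Big\langle\theta,\sum_{k\le b}\varepsilon_k\mathbf v_k\Big\rangle^2\le C\|\theta\|^2\qquad\text{for all }\theta\text{ and }b\le n.$$

They prove the stronger statement that every prefix sum is $O(1)$-subgaussian. Aden-Ali [20] samples such signs in linear time.

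**Fact 3** (summation by parts). If $U_0=0$, then

$$\sum_{k=1}^hc_k(U_k-U_{k-1})=c_hU_h-\sum_{k<h}(c_{k+1}-c_k)U_k.$$

We also use that $\eta_t\le1/(4L)$, and that $\eta_t$ and $a_t$ vary by a bounded factor within a round, because $\gamma>H$. We write $\|\cdot\|_{L^2}$ for the root mean square of a random vector.

## Appendix B: Proofs of Lemmas

**Proof of Lemma 3.** After each rotation the periodic list is stationary, and each period contains every agent twice. This gives the first two claims.

Fix $\theta\perp\mathbf 1$. Let $\beta_p(m)$ be the $L^2$ norm of $\sum_{k=1}^m\theta_{j_k}$ after $p$ passes. Consider one more pass, and let $j'$ be the new list before its rotation. Put $d_k=\theta_{j_{2k-1}}-\theta_{j_{2k}}$, and extend the signs by $\varepsilon_{k+n}=-\varepsilon_k$. For every integer $k$,

$$\theta_{j'_k}=\tfrac12(\theta_{j_{2k-1}}+\theta_{j_{2k}})+\tfrac12\varepsilon_kd_k.$$

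Sum over $a<k\le a+m$, where $a$ is the independent rotation. By stationarity of the old list,

$$\beta_{p+1}(m)\le\tfrac12\beta_p(2m)+\tfrac12\|\Upsilon\|_{L^2},\qquad \Upsilon=\sum_{k=a+1}^{a+m}\varepsilon_kd_k.\tag{9}$$

We bound $\Upsilon$ in two ways, applying Fact 2 conditionally on the old list and on $a$.

First, suppose that $\theta=Sg$. The sequence $\varepsilon_kd_k$ changes sign under a shift by $n$, so $\Upsilon$ is a signed sum of at most four prefix sums of length at most $n$. Each has the form $\sqrt5A\langle(g,0),\sum_{k\le b}\varepsilon_k\mathbf v_k\rangle$. Hence $\|\Upsilon\|_{L^2}\le CA\|g\|$.

Second, for any $\theta$ we can write $\Upsilon=\sum_{k=1}^nc_k\varepsilon_kd_k$. Here $c_k\in\{-1,0,1\}$ is determined by $a$, and $\Pr(c_k\ne0)\le m/n$. Apply Fact 2 to the test vector $(0,(c_kd_k)_k)$. Since $\sum_{k=1}^nd_k^2\le4\|\theta\|^2$, we get $\|\Upsilon\|_{L^2}\le C\sqrt{m/n}\,\|\theta\|$.

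Initially $\beta_0(m)\le\|\theta\|_1$. This is at most $\sqrt n\|\theta\|$, and at most $nA\|g\|$ when $\theta=Sg$. Unroll (9) over the $\lceil\log_2n\rceil$ passes. The initial term is multiplied by at most $1/n$, and the other terms form geometric series with ratios $1/2$ and $1/\sqrt2$, respectively. The final list therefore has

$$\beta(m)\le CA\|g\|\quad\text{for }\theta=Sg,\qquad \beta(m)\le C\sqrt{m/n}\,\|\theta\|\quad\text{for }\theta\perp\mathbf 1.$$

Taking $m=(r'-r+1)K$ and $m=K$ proves (2). ∎

**Proof of Lemma 4.** By Fact 3, $M^q+\eta_{qH}SG$ is a combination of the matrices $S_kG$ with nonnegative coefficients. Their sum is at most $\eta_{qH}-\eta_{(q+1)H}$. Jensen's inequality and $\mathbb Ew^q=\mathbf 1/n$ give $\|(S_kG)^Tw^q\|_{L^2}\le\rho\zeta$. These terms thus contribute an absolutely convergent series to $s^r$, with $L^2$ norm at most $\eta_{rH}\rho\zeta$.

The sequence $(SG)^Tw^q$ is periodic with mean zero, so its partial sums are bounded. The rest of $s^r$ is therefore the convergent series

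$$\sum_{q\ge r}\eta_{qH}(SG)^Tw^q=\sum_{q\ge r}(\eta_{qH}-\eta_{(q+1)H})\sum_{q'=r}^q(SG)^Tw^{q'}.$$

Applying (2) to each column of $G$ bounds its $L^2$ norm by $C\eta_{rH}\zeta\sqrt nA/K$. This proves the bound on $s^r$.

For $t=rH+h$, put $\Pi_k=W^{t-1}\cdots W^{t-k}$. Then

$$-Y^t=\sum_{k=1}^h\eta_{t-k}W^kG+\sum_{k=1}^h\eta_{t-k}(\Pi_k-W^k)G+\sum_{k=1}^h\eta_{t-k}\Pi_k\xi^{t-k},\tag{10}$$

and the case $h=H$ gives $-\hat Y^r$. The last two sums are centered given the past at time $rH$, so $\nu^r$ is too. After division by $n\eta_{rH}^2$, the expected squared Frobenius norms of the three sums are at most

$$\rho^2\zeta^2,\qquad 4\chi\zeta^2,\qquad KH\sigma^2V.$$

The second bound uses Fact 3, and the third uses the orthogonality of the noise terms.

Take $h=H$. The second sum in (10) is independent of $w^r$, and its columns are orthogonal to $\mathbf 1$. By (2) it contributes at most $C\eta_{rH}^2\chi\zeta^2/K$ to $\mathbb E\|\nu^r\|^2$. The third contributes at most

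$$C\eta_{rH}^2\sigma^2\sum_k\mathbb E\|\Pi_k^Tw^r\|^2\le C\eta_{rH}^2\sigma^2HV,$$

again by (2). This proves the bound on $\nu^r$.

Finally, condition on the list and on all mixing matrices. Row $j$ of the third sum has second moment at most $\eta_{rH}^2\sigma^2\sum_k\|\Pi_k^Te_j\|^2$. This bound and the first two sums depend only on mixing matrices before time $t$, so they are independent of $p^t$. Since $\mathbb Ep^t=\mathbf 1/n$, the bounds above give $\mathbb E\sum_j(p_j^t+\frac1n)\|Y_j^t\|^2\le C\eta_t^2\Lambda$. Adding $s^r$ finishes the proof. ∎

**Proof of Lemma 5.** Drop the indices and write $u=z-\tilde z$. Strong convexity gives $\langle\nabla D(z),u\rangle\ge D(z)-D(\tilde z)+\frac\mu2\|u\|^2$. With Fact 1, $D(\tilde z)\le\frac L2\|\tilde z\|^2$ and $\eta L\le\frac14$, we get

$$\|u-\eta\nabla D(z)\|^2\le(1-\mu\eta)\|u\|^2-\tfrac32\eta D(z)+\eta L\|\tilde z\|^2.$$

Since $D(z)\ge\frac\mu2\|z\|^2\ge\frac\mu4\|u\|^2-\frac\mu2\|\tilde z\|^2$, it follows that

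$$\|u-\eta\nabla D(z)\|^2\le(1-\tfrac54\mu\eta)\|u\|^2-\tfrac12\eta D(z)+\tfrac32\eta L\|\tilde z\|^2.\tag{11}$$

Let $u'$ be the $w^r$-average of the $u_j$ just before the broadcast. The definitions, including $s^{r+1}-s^r=(M^r)^Tw^r$, give

$$u_i^{t+1}=\sum_jW_{ij}^t\big(u_j^t-\eta_t\nabla D_j(z_j^t)\big)\quad\text{before the broadcast},\qquad \bar u^{r+1}=u'+\nu^r.\tag{12}$$

Apply Jensen's inequality and (11) backwards through the round, with the weights $p^t$. This yields

$$a_{(r+1)H}\|u'\|^2\le a_{rH}\|\bar u^r\|^2+\sum_ta_{t+1}\eta_t\Big(-\tfrac12P_t+\tfrac32L\sum_jp_j^t\|\tilde z_j^t\|^2\Big).$$

Also $u'-\bar u^r=-\sum_t\eta_t\sum_jp_j^t\nabla D_j(z_j^t)$, so $\|u'-\bar u^r\|^2\le2LH\eta_{rH}\sum_t\eta_tP_t$. Since $\mathbb E\langle\bar u^r,\nu^r\rangle=0$, Young's inequality gives

$$2a_{(r+1)H}\mathbb E\langle u',\nu^r\rangle\le\tfrac14\sum_ta_{t+1}\eta_t\mathbb EP_t+Ca_{rH}LH\eta_{rH}\mathbb E\|\nu^r\|^2.$$

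Expanding $\|u'+\nu^r\|^2$ and using Lemma 4 and $Hv\le\Lambda$ proves (3).

For the last claim, apply (11) with uniform weights. The increase within the round is at most $CHL\eta_t^3\Lambda$, and $HL\eta_t\le2\kappa$. ∎

**Proof of Lemma 6.** On $\mathbf 1^\perp$ we have $S=\phi(W)$, where $\phi(a)=\sum_{h=1}^Ha^h$ and the eigenvalues $a$ lie in $[\frac13,1]$.

(i) For $\ell\le H$ we have $\phi(a)\ge\ell a^\ell$, so $B\le A$. Grouping the exponents between powers of two gives $\frac12\sum_\ell\ell a^\ell\le\phi(a)\le\sum_\ell\ell a^\ell$. Moreover,

$$\sum_\ell\ell^2a^{2\ell}\le\Big(\sum_\ell\ell a^\ell\Big)^2\le4\sum_\ell\ell^2a^{\ell+1}\le20\sum_\ell\ell^2a^{2\ell}.$$

The spectral theorem gives the claim.

(ii) Write $b=b_i(\ell)\in(0,1]$, so that $m=1+nb^2$ and $B=\ell b$. We show that

$$\omega\le4\sqrt n\,b/\ell\qquad\text{and}\qquad \rho\ge\ell/4.$$

For $\ell=1$, use $a/\phi(a)\le1\le3a$ and $\rho\ge\frac13$. For $\ell\ge2$, maximality gives $b_i(\ell/2)\le2b$. The bound on $\omega$ then follows from $a^\ell/\phi(a)\le\frac2\ell a^{\ell/2}$. Also $b\le\lambda^{\ell/2}b_i(\ell/2)$, so $\lambda^{\ell/2}\ge\frac12$ and $\rho\ge\ell/4$.

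It follows that $\omega\le4\sqrt n$ and $m/\omega\ge\sqrt nB/4$. If $\sqrt nB/K>16\rho$, then $\sqrt nb>4K$, and so $m\ge16K$. ∎

**Proof of Lemma 7.** We have $LH\eta_{rH}\le2\kappa/N\le1$ and $\|G_j\|\le\sqrt{3n}$. By (5) and induction over the round,

$$\max_j\|x_j^t\|\le C\zeta\eta_{rH}(\|X^r\|+H\sqrt n).$$

After normalization, all the terms $\eta_t\nabla_xf$ of the round therefore contribute at most $C\frac\kappa N(\|X^r\|+H\sqrt n)$. Replacing $\eta_t$ or $\eta_{(r+1)H}$ by $\eta_{rH}$ causes a relative error of at most $1/N$, which obeys the same bound. What remains is $h$ steps of gossip with the constant input $-G$. This proves (6).

The bound $\mathrm{err}_r\le(\|X^r\|+\rho)/10$ follows from $T\ge T_0$ and $\rho\ge\frac13$.

At least $H/3$ values of $h$ satisfy $H/2\le h<H$. For these, the column $g'$ gives $\|S_hG\|_F/\sqrt n\ge\rho/2$. The rows of $S_hG$ sum to zero, so

$$\Big(\frac1n\sum_j\|X_j^{rH+h}\|^2\Big)^{1/2}\ge\big(\|X^r\|^2+\rho^2/4\big)^{1/2}-\mathrm{err}_r\ge\tfrac14(\|X^r\|+\rho).$$

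Together with $f(z)\ge L\|x\|^2/12$, this gives (7). ∎

**Proof of Lemma 8.** (i) We have $\Omega\le C\kappa n(\bar X+H\sqrt n)$. In an irregular run, therefore, $\bar X+H\sqrt n\ge cT/(\kappa n^{5/2}H)\ge cC_0H\sqrt n$. Both claims follow for large $C_0$.

(ii) Call a round $r\in[N,2N)$ *good* if $\|X^r\|\le100n\bar X$. At most $N/(100n)$ rounds are not good, so the claim is immediate if $\mathcal I$ has no good round.

Otherwise, let $r$ and $r'$ be its first and last good rounds. Sum (6) over $[r,r')$ in the last $n$ coordinates to get $\|S\sum_{q=r}^{r'-1}w^q\|\le\Omega$. Since $S\succeq\frac13I$ on $\mathbf 1^\perp$,

$$\Big|\sum_{q\in\mathcal I}\big(w_j^q-\tfrac1n\big)\Big|\le3\Omega+\frac N{100n}+1\le\frac N{10n}.$$

(iii) For irregular runs this follows from (i) and $B\le H$. Consider a regular run. Put $Z_q=\langle w^q,\psi\rangle\in[0,n]$, and let $\tau_q$ be $\omega$ times the first coordinate of $X^q$. By (6),

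$$|\tau_{q+1}-(\tau_q+1-Z_q)|\le\omega\,\mathrm{err}_q.$$

Up to sign, this resembles the workload of a queue with unit service rate, whose mean is governed by the second moment of the arrivals. We use the potential $\Psi(a)=\int_0^a2\min\{|u|,n\}\,du$. It is $2n$-Lipschitz and satisfies

$$\Psi(a+1)-\Psi(a)\le2|a|+1,\qquad \Psi(a)-\Psi(a-Z)\ge Z^2/2\quad(0\le Z\le n).$$

The second inequality holds because the integral over an interval of length $Z$ is smallest when the interval is centered at zero.

Let $r$ and $r'$ be the first and last good rounds in $[N,2N)$. Telescoping $\Psi(\tau_q)$ gives

$$\frac12\sum_{q=r}^{r'-1}Z_q^2\le2\omega N\bar X+N+2n\omega\Omega\le2\omega N\bar X+2N,\tag{13}$$

where we used $\omega\le4\sqrt n$ and regularity.

Since $\psi\ge0$, we have $Z_q^2\ge\sum_j(w_j^q)^2\psi_j^2\ge\frac1K\sum_jw_j^q\psi_j^2$. Also $r'-r\ge0.9N$, so (ii) gives $\sum_{q=r}^{r'-1}w_j^q\ge N/(2n)$ for every $j$. The left side of (13) is thus at least $Nm/(4K)$. Lemma 6(ii) gives $m\ge16K$, and hence

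$$\bar X\ge\frac m{16K\omega}\ge\frac{\sqrt nB}{64K}.\qquad∎$$

*Remark.* If $W$ is vertex-transitive, Theorem 2 also holds when the server uses arbitrary convex weights on its $K$ agents. In this case the same $\ell$, $m$ and $\omega$ serve every $i$. Replace the column $g$ by the $n$ corresponding columns, each divided by $\sqrt n$, and average the telescoping argument over $i$. By Cauchy–Schwarz the right side of (13) is unchanged. The average of $Z_q^2$ is at least $m\|w^q\|^2\ge m/K$. In (8), use $\|w\|^2\ge1/K$ and the fact that $\|W^ke_j\|$ does not depend on $j$.

**Proof of Lemma 9.** Use $G$ and $D_j$ from Section 3.1. Set $Y^0=0$, $Y^{t+1}=(W-J)(Y^t-\eta_t(G+\xi^t))$ and $u_j^t=z_j^t-Y_j^t$. Since $\sum_{k=1}^t\eta_{t-k}\lambda^k/\eta_t\to\alpha$, for large $t$ we have

$$\tfrac1n\mathbb E\|Y^t\|_F^2\le C\eta_t^2\Lambda^\circ,\qquad \Lambda^\circ=\alpha^2(\zeta^2+\sigma^2).$$

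The $u_j^t$ follow the first recursion in (12), with the extra centered term $-\frac{\eta_t}n\sum_j\xi_j^t$. Apply (11) with uniform weights, multiply by $a_{t+1}$, and sum as in Theorem 1. The finitely many early iterations contribute $O(t^{-5/2})$. For large $t$, the mean squared distance to the optimum is thus at most $C\delta_t^\circ$, where

$$\delta_t^\circ=\frac{\sigma^2}{n\mu^2t}+\frac{\kappa\Lambda^\circ}{\mu^2t^2}.$$

As in (4), the average of $\frac1n\sum_j\mathbb ED_j(z_j^t)$ over $[T,2T)$ is at most $C\mu\delta_T^\circ$.

Let $\bar z^t$ be the network average. The matrix with rows $z_j^t-\bar z^t$ equals $Y^t-\sum_k\eta_{t-k}(W-J)^k\nabla D(z^{t-k})$, where $\nabla D(z^t)$ has rows $\nabla D_j(z_j^t)$. The sum is $o(\eta_t)$ in $L^2$, uniformly over the problem class, because $\delta_t^\circ\to0$. Fact 1 gives

$$\frac1n\sum_i\big(f(z_i^t)-f^*\big)\le\frac2n\sum_jD_j(z_j^t)+\frac{2L}n\sum_j\|z_j^t-\bar z^t\|^2.$$

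Hence $\mathcal E_T^\circ\le C\mu\delta_T^\circ$, which is the upper bound for large $T$.

For the lower bound, take $F_j(x,x')=\frac L2x^2+\zeta g'_jx+\frac\mu2(x')^2$, start at zero, and put noise $\pm\sigma$ in $x'$. The vector of first coordinates at time $t$ is

$$-\zeta g'\sum_{k=1}^t\eta_{t-k}\lambda^k\prod_{t-k<t'<t}(1-L\eta_{t'})=-(1+o(1))\,\zeta\eta_t\alpha\,g'.$$

The network average of $x'$ follows SGD with noise variance $\sigma^2/n$, so its second moment is at least $c\sigma^2/(n\mu^2t)$ for large $t$. These give the two terms. ∎

**Proof of Lemma 11.** We have $Sg'=\rho g'$. Sum the second coordinate of (6) over $k\le N/(2\kappa)$ consecutive rounds. Take the root mean square over the randomness and over the first round $r\in[N,2N-k)$. This gives

$$\rho\Big(\operatorname{avg}_r\mathbb E\Big(\sum_{q=r}^{r+k-1}\langle w^q,g'\rangle\Big)^2\Big)^{1/2}\le C\Big(\frac1N\sum_{r=N}^{2N-1}\mathbb E\|X^r\|^2\Big)^{1/2}+\frac{C\kappa kH\sqrt n}N.$$

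For independent polling the expectation on the left is $k/K$, and we take $k=\lfloor N/(2\kappa)\rfloor$.

For reshuffling we take $k=\lfloor n/(2K)\rfloor$. A sum of $a\le n/2$ entries of $g'$ sampled without replacement is centered, with variance $a(n-a)/(n-1)\ge a/2$. Different permutations are independent and $kK\ge n/4$, so the expectation is at least $n/(8K^2)$.

In both cases the last term of the display is negligible relative to the left side as $T\to\infty$. The claims follow from (7). ∎
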